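# Deterministic Safe Global Optimization on a Mesh in Polylogarithmic Memory and Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Safe derivative-free methods such as S-DOGS store the region they have certified, whose size can be exponential in the number of parameters. A random walk avoids this storage, but it can need quadratically many steps and is never certain to have finished. We show that certainty costs little more than the walk. Assume exact evaluations and a known Lipschitz bound on the safety functions. Consider a mesh of $M$ points, of which $N$ are connected to the initial point through points whose safe radius is at least the mesh size. For every fixed $\varepsilon>0$, a deterministic algorithm finds the best of these $N$ points without evaluating an unsafe point. It uses $O(N^2M^\varepsilon)$ evaluations and operations, and stores two objective values and a number of bits polynomial in $\log M$. The same method deterministically decides undirected $s$–$t$ connectivity, for graphs given by sorted adjacency lists, in time $O((|V|+|E|)^{2+\varepsilon})$ and polylogarithmic space. The results are asymptotic, and their constants are large.**

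## I. Introduction

In experimental parameter tuning, a point may be evaluated only after earlier measurements have shown it to be safe. Without this requirement, a mesh of $M$ points can be searched with a counter of $\log_2 M$ bits. With it, the admissible points depend on everything learned so far. SafeOpt [1], its Lipschitz-based variant [2], and the S-DOGS algorithm of Zhao, Alimo, Beyhaghi and Bewley [3] all keep a growing record of the safe region. We ask what a deterministic guarantee costs when no such record can be kept.

On a mesh, this is a question about exploring an undirected graph. For $N$ vertices and bounded degree, a random walk needs $\tilde O(N^2)$ steps and logarithmic memory [4]. The randomized time–space trade-offs of [5] and [6] are also quadratic at polylogarithmic memory.

The known deterministic methods are much slower. Those of Nisan [7] and Reingold [8] use $O(\log^2N)$ and $O(\log N)$ bits, but take polynomial time of large degree. Barnes and Ruzzo [9] obtain time $\tilde O(N^3/S)$ with $S\ge\sqrt N\log^2N$ bits, which is quadratic only when the memory is nearly linear. With about $N^{1/\lambda}$ bits, they obtain time $N^{O(\lambda)}$.

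In this paper, we attain exponent $2+\varepsilon$ deterministically in polylogarithmic memory, while querying only vertices already reached. To our knowledge, this bound is new even when arbitrary vertices may be queried. We do not claim that the exponent 2 is optimal.

Section II recalls safe exploration on a mesh. Section III describes the algorithm, and Section IV analyzes it. Section V derives the two applications, and Section VI concludes.

## II. Review of safe exploration on a mesh

As in [3], an objective $f$ is minimized over a box $B\subset\mathbb R^n$ subject to finitely many constraints $\psi_i(x)\ge0$. Evaluations are exact. Every $\psi_i$ is $\bar L$-Lipschitz on $B$, and $\bar L$ is known.

*Definition 1:* Given $x_0\in B$ and $\delta>0$, the mesh is $(x_0+\delta\mathbb Z^n)\cap B$. It has $M$ points, with at least two values of each coordinate. The **safe radius** is $\rho(x)=\min_i\psi_i(x)/\bar L$. A mesh point is **open** if $\rho(x)\ge\delta$, and $x_0$ is assumed open. The **reachable set** $\Psi_\delta$ consists of the open points joined to $x_0$ by steps of length $\delta$ through open points.

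Every mesh neighbor of an open point is safe. Hence the neighbors of a point within $\Psi_\delta$ can be found by safe evaluations. This set is the unit-step counterpart of the maximum reachable safe set of [3].

## III. Exploration with a compressed map

### A. Problem Statement

*Definition 2:* A **local graph** is an undirected graph of maximum degree three whose vertices have names in $\{1,\dots,M\}$, where $M\ge2$. A query at a vertex returns its neighbors. An exploration algorithm receives $M$ and a vertex $s$. It may query only $s$ and vertices returned by earlier queries. Time counts queries and bit operations.

We write $|G|$ for the number of vertices of $G$. All ties are broken by names.

Fix a sufficiently large integer $k$, and a constant $c_k$ sufficiently large in terms of $k$. Let $\ell$ be the least power of two with $\ell^{4k}\ge c_k\log M$, and put

$$W=\ell^{4k}=O_k(\log M),\qquad D=W^{2k},\qquad \alpha=20^{-4k}.$$

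Constants in exponents written $O(\cdot)$ are absolute. A quantity is **moderate** if it is at most $\exp((\log\ell)^c)$, and **negligible** if it is at most $e^{-c'\ell}$, where $c,c'>0$ depend only on $k$. A union of moderately many negligible events is negligible.

We use the following result [10], [11]. For any $K$, one can generate $t$ bits from $O(K+\log\log t)$ random bits so that any $K$ of them are within statistical distance $4^{-K}$ of uniform. Each bit is computable in time polynomial in $K$ and $\log t$. Summing over the leaves of a decision tree shows that an adaptive test reading $K$ bits is fooled to within $2^{-K}$.

A **hash function** is such a string with $K=\ell^{k+12}$, read as an assignment of $\ell^5$ bits to each $W$-bit name. For a test reading at most $\ell^{k+7}$ values, these values may be treated as independent and uniform, with negligible error.

### B. Overview

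The explored region is represented by a *map*, a short list of hash functions defining successively smaller virtual graphs. Each graph shrinks by almost the same factor by which its queries become more expensive. The region can therefore be traversed from its map in almost linear time.

Three facts allow maps to be found deterministically.

- Each choice of hash functions has only $M^{o(1)}$ candidates, so all can be tried.
- An existing traversal of a region allows a new map to be found in almost linear time.
- Regions can be grown so that each is a whole component of a known subgraph. Its map then never depends on unexplored vertices.

Several ingredients are borrowed. Landmarks come from [5], recursive shrinking from [9] and [12], and the selection and storage of good hash functions from [7]. The shortcuts adapt the Thorup–Zwick hierarchy [13], [14] so that both ends of an edge can find it locally. We also use Borůvka's merging argument and Kruskal's edge order.

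### C. Contractions

A component of a graph $G$ of maximum degree three is **tiny** if it has at most $\ell^k$ vertices. The next two definitions concern the other components.

For $0\le i\le k$, let $r_i(v)$ be the least radius at which the closed ball about $v$ has more than $\ell^i$ vertices. Then $r_i$ is 1-Lipschitz for the graph distance $d$, and $1\le r_i\le\ell^i$. The set $U_i(v)=\{u:d(u,v)<r_i(v)\}$ has at most $\ell^i$ vertices.

*Definition 3:* A **block** consists of $\ell^2+2$ independent hash functions. The probabilities below refer to uniform hash values.

1. The first function gives each vertex a rank $i(v)\in\{1,\dots,k\}$, with $\Pr[i(v)\ge i]=\ell^{1-i}$ for $1\le i\le k$. Let $A_i=\{v:i(v)\ge i\}$. The graph $H$ is $G$ with the following extra edges. For $0\le i<k$, join distinct $u,v\in A_i$ if $u\in U_{i+1}(v)$, $v\in U_{i+1}(u)$, and each of these two sets contains at most $2\ell^2$ points of $A_i$.
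2. Give $v$ the **weight** $\ell^{i(v)}$. The second function makes $v$ a **terminal** with probability $\ell^{i(v)-k}$. Every vertex of $A_k$ is thus a terminal.
3. Replace each edge of $H$ by $\ell$ arcs in each direction. Each remaining function defines a **routing**, that is, a bijection from incoming to outgoing arcs at every vertex. The bijection is selected by the hash value modulo the number of bijections, which introduces negligible bias.

*Definition 4:* Let $\mathcal B$ be a set of blocks, and let $Z$ be the union of their terminals. A **strand** starts on an arc leaving a vertex of $Z$, follows one routing of one block, and stops on next reaching $Z$. It is **short** if its distinct vertices have total weight at most $\ell^{k+2}$ in that block.

The graph $G[\mathcal B]$ has vertex set $Z$ and joins the two ends of each short strand. The **children** of $a\in Z$ are $a$ and the vertices of the short strands starting at $a$.

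We will often use the following observation:

$$\text{if }\mathcal B\subset\mathcal B',\text{ each short }\mathcal B\text{-strand is a concatenation of short }\mathcal B'\text{-strands.}\tag{1}$$

The **entry** of $u$ in a block $\beta$ is $u$ itself if $u$ is a terminal of $\beta$. Otherwise it is the start of the first short $\{\beta\}$-strand containing $u$, if there is one.

A **battery** $\mathcal B$ consists of $2\log_2D+1$ independent blocks. Run breadth-first search in $G[\mathcal B]$ from the entry of $u$ in the first block. Let $\Gamma(u)$ be the first $D$ vertices found, or all of them if there are fewer. It is empty if the entry does not exist.

*Definition 5:* A **contraction** uses one *solo* block and two batteries, all independent. Let $\mathcal B$ be the set of these blocks, of which there are at most $\ell$. Replace each vertex of $G[\mathcal B]$ by a path of $\ell^8$ copies. The $j$th copy carries its $j$th edge, and all copies inherit its children. Finally, add an isolated vertex for each tiny component of $G$, with that component as its children.

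The graph $H$ has degree at most $\ell^3$, and listing the $H$-neighbors of $v$ takes at most $\ell^{i(v)+4}$ queries. By storing these lists, a strand can be traced in either direction, or found not to be short, with $\ell^{k+O(1)}$ queries. At most $2\ell^7$ strands contain any vertex. A vertex is a terminal of some block with probability at most $\ell^{3-k}$.

A **seed** $\sigma$ specifies $4k$ successive independent contractions, whose result is denoted $G^\sigma$. It has at most $\ell^{2k}=\sqrt W$ bits. Iterating the child relation defines descendants and ancestors; a vertex also counts as its own descendant. The preceding bounds give three facts.

- Neighbors in $G^\sigma$, descendants in $G$, and ancestors in $G^\sigma$ can be listed with $W^{k+O(1)}$ queries.
- Each vertex of $G$ has $W^{O(1)}$ ancestors at each stage.
- The expected number of nonisolated vertices of $G^\sigma$ is at most $W^{O(1)-k}|G|$.

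A seed is **admissible** if the last number is at most $2/\alpha$ times this bound. At most an $\alpha/2$ fraction of the seeds is inadmissible.

### D. Reductions and Maps

A component is **small** if it has fewer than $D$ vertices, and **large** otherwise. To reduce $G$, first discard its small components.

A **test set** consists of exactly $D$ vertices in a graph obtained from $G$ by at most $4k$ contractions, possibly none. It is either a set $\Gamma(u)$ for some battery, or the first $D$ vertices of a breadth-first search. A **net** is a set $T$ of vertices of $G$ containing a descendant of every test set.

A vertex of $G^\sigma$ is **live** if its component has a descendant in $T$. A breadth-first search of at most $D$ vertices decides this, and finds such a descendant when one exists.

*Definition 6:* Let $T$ be a net. Let $\Sigma$ be a list of at most $W^4$ admissible seeds such that every vertex of $G$ has a live ancestor under some seed. Take the disjoint union of $T$ and the live parts of the graphs $G^\sigma$, $\sigma\in\Sigma$. Join each $x\in T$ to its ancestors in these graphs.

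The **reduction** $G^+$ is obtained by replacing each vertex by a path with one copy per incident edge. For $x\in T$, we reserve $W^{O(1)}$ copies in advance, one for each possible seed position and ancestor position. The **owner** of a vertex of $G$ is the first copy of its first live ancestor, with seeds taken in order.

Appending seeds to $\Sigma$ keeps the old $G^+$ as a subgraph and changes no owner. From every vertex of $G^+$, a path of length $W^{O(k)}$ to the first copy of a vertex of $T$ can be found with $W^{O(k)}$ queries.

Each vertex of $G^+$ is named by an index and a vertex of $G$, its **base**. A copy inherits the base of the vertex copied, and a tiny component uses that of its least vertex. The procedures above query only the base of their argument and vertices reached from it. The vertices they see therefore form a connected set.

*Definition 7:* A **map** of $G_j$ is a sequence of reductions $G_{j+1}=G_j^+$, $G_{j+2}=G_{j+1}^+,\dots$ ending in the empty graph, stored through its hash functions. Following owners from any vertex eventually leads to a small component of some $G_i$.

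The **territory** in $G_j$ of a vertex or small component of $G_i$ is the set of vertices whose chain of owners reaches it. The nonempty territories of small components are the **clusters** of the map.

### E. Exploration

Order the edges by the names of their ends. Algorithm 1 represents each set by its size, an edge threshold, and a map with one cluster. It also stores a vertex of the small component whose territory is that cluster.

**Algorithm 1** Deterministic exploration

1. Set $X\leftarrow\{s\}$ and start with an empty stack.
2. If no edge leaves $X$, return its map. Otherwise let $e$ be the least edge leaving $X$.
3. If the top stack entry has the form $(Y,e)$, pop it and set $X\leftarrow X\cup Y$. Build a map of $X$, using only edges $\le e$, by Lemma 6. Go to step 2.
4. Otherwise push $(X,e)$. While some stored set is smaller than the total size of the sets above it, delete its entry.
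5. Replace $X$ by the singleton consisting of the end of $e$ outside $X$. Go to step 2.

## IV. Convergence Analysis

The first four lemmas show that a random seed preserves a prescribed connection with probability at least $\alpha$. The next two select seeds deterministically. Put $h=(32k\log_2\ell)^{k+1}$, so that $h\le\ell/100$.

*Lemma 1:* Fix a vertex $x$ outside the tiny components. Except with negligible probability, $H$ contains a path of length at most $h$ from $x$ to $A_k$.

*Proof:* Call $v$ regular if its closed ball of radius $r_i(v)$ meets $A_i$ for every $i\le k$, and $|U_{i+1}(v)\cap A_i|\le2\ell^2$ for every $i<k$. By Chernoff's bound, a given vertex is irregular with negligible probability.

Add the irregular vertices to every $A_i$, and drop the $2\ell^2$ condition from Definition 3. Call the results $\hat A_i$ and $\hat H$. An $\hat H$-edge at $v$ stays in the ball of radius $r_k(v)$, which has at most $4\ell^k$ vertices. All $\hat H$-paths of length at most $h$ from $x$ therefore lie in a fixed set of moderate size. Except with negligible probability, this set is entirely regular. It thus suffices to reach $\hat A_k$ in $\hat H$.

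Let $h_i$ be the largest $\hat H$-distance between vertices $u,v$ with $d(u,v)\le\lceil r_i(u)/4\rceil$. Then $h_0=1$. We use two facts.

(a) A path in $G$ of length at most $\lambda$, on which $r_i\ge\tau$ except possibly at the last vertex, can be replaced by at most $\lceil4\lambda/\tau\rceil h_i$ edges of $\hat H$. This follows by cutting it into pieces of length $\lceil\tau/4\rceil$.

(b) Every $u$ has a point $a\in\hat A_i$ with $d(u,a)\le2r_i(u)$ and $\hat H$-distance at most $8(1+k\log_2\ell)h_i$. To find it, follow a shortest path toward $\hat A_i$, and start afresh whenever $r_i$ falls to half its value at the last start. Each stretch costs at most $8h_i$ by (a). The bounds on the stretch lengths halve each time, so there are at most $1+k\log_2\ell$ stretches.

Now let $R=r_{i+1}(u)$ and $d(u,v)\le\lceil R/4\rceil$. If $R\le4$, then $d(u,v)\le1$. Otherwise $d(u,v)\le2R/5$, and we put $\tau=R/30$.

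If $r_i\ge\tau$ along a shortest path from $u$ to $v$, then (a) gives $48h_i$ edges. If not, apply (b) at the first and last vertices of the path with $r_i<\tau$, obtaining $a,b\in\hat A_i$. Then

$$d(a,b)<\tfrac25R+4\tau=\tfrac8{15}R,\qquad r_{i+1}(a),\,r_{i+1}(b)>R-\tfrac25R-2\tau=\tfrac8{15}R .$$

So $a$ and $b$ are equal or adjacent in $\hat H$. Applying (a) from both ends of the path gives

$$h_{i+1}\le96h_i+16(1+k\log_2\ell)h_i+1\le(32k\log_2\ell)\,h_i .$$

Fact (b) with $i=k$ completes the proof. ∎

Consider a single block. Let $\gamma(v)$ be a shortest $H$-path from $v$ to a terminal, and let $t(v)$ be that terminal.

A routing is **tame** at $v$ if, going forward from any arc out of $v$ or backward from any arc into $v$, the distinct vertices met before the first terminal weigh less than $\ell^{k+1}$. All its strands containing $v$ are then short. For fixed $H$ and any fixed routing, tameness fails with negligible probability over the terminals. Indeed, with uniform hash values a set of weight at least $\ell^{k+1}$ contains no terminal with probability at most $e^{-\ell}$.

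Fix a set $X$ of moderate size outside the tiny components. By Lemma 1 and Markov's inequality, except with negligible probability the first two hash functions are **good for $X$** in the following sense:

- every $\gamma(v)$, $v\in X$, has length at most $h$;
- a fully random routing is tame at all vertices within $H$-distance $h$ of $X$, except with negligible probability.

*Lemma 2:* Fix $H$ and terminals that are good for $X$, and color each terminal red or blue. Let $x_0,\dots,x_t$ be a path in $H$ within distance $h$ of $X$, with $1\le t\le2h+1$. Suppose that $x_0$ is a blue terminal and no interior vertex is a terminal.

With probability at least $1/(10h)$, a hashed routing has a short strand that meets the path, has a blue end, and either has a red end or contains $x_t$.

*Proof:* First take a fully random routing. Fix an interior vertex $x_j$ and condition on the bijections at all other vertices. Each outgoing arc either returns to $x_j$ before meeting a terminal, or *escapes* to a terminal. Let $a$ arcs escape. Then exactly $a$ incoming arcs come from terminals without passing through $x_j$, and $x_j$ lies on a strand exactly when $a\ge1$.

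Suppose $a\ge1$, and expose the bijection at $x_j$ by following these $a$ strands in turn. This draws outgoing arcs in uniformly random order until all escaping arcs have been drawn. If none of the $\ell$ arcs to $x_{j+1}$ is drawn, a fixed escaping arc precedes all of them. This has probability at most $1/(\ell+1)$.

The first edge of the path always carries a strand. By a union bound, every edge carries one with probability at least $3/4$.

Under the same conditioning, the strands match the $a$ incoming arcs to the $a$ escaping arcs by a uniformly random bijection. Let $F_j$ be the event that both colors occur among their ends; it is determined by the conditioning. Let $E_j$ be the event that one of these strands has ends of different colors. On $F_j$, the matching preserves colors with probability either zero or $1/\binom ab$ for some $0<b<a$. Hence $\Pr[E_j]\ge\Pr[F_j]/2$.

Let $E_t$ be the event that a strand containing $x_t$ has a blue end. If every edge carries a strand and no $F_j$ occurs, blue propagates along the path and $E_t$ occurs. Thus $\sum_{j=1}^t\Pr[E_j]\ge3/8$, and some $j$ has $\Pr[E_j]\ge1/(8h)$.

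The event that $E_j$ holds and the routing is tame at $x_j$ is decided by reading at most $\ell^{k+7}$ hash values. Imposing tameness and passing to a hashed routing each cost a negligible amount. ∎

*Lemma 3:* Let $u$ lie in a component $K$ that is not tiny. With probability at least $1/2$ over a battery, either $|\Gamma(u)|=D$ or every vertex of $K$ is a child of a vertex of $\Gamma(u)$.

*Proof:* For a single block $\beta$, let $C_\beta(v)$ be the component of $G[\{\beta\}]$ containing the entry of $v$.

*Step 1: leaving a fixed set.* Fix $X\subset K$ of moderate size with $v\in X$. We claim that, except with negligible probability, $C_\beta(v)$ exists and either contains a vertex outside $X$ or has all of $K$ as children.

If $|K|\le|X|+\ell^k$, put $X^*=K$. Otherwise choose, around each point of $X$, a connected set of $|X|+\ell^k$ vertices, and let $X^*$ be their union. In the second case, each chosen set contains a terminal outside $X$, except with negligible probability. Assume this, and assume that the block is good for $X^*$.

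Apply Lemma 2 to the reversed paths $\gamma(\cdot)$, with all terminals blue. Since there are $\ell^2$ independent routings, every vertex of $X^*$ has an entry, except with negligible probability.

Now add the routings one at a time. Call a component of the current graph on the terminals *trapped* if it lies in $X$ and omits some terminal of $K$. Color one trapped component blue and all other terminals red. A path in $X^*$ leads from it to a red terminal. Some edge $yy'$ of this path has $t(y)$ blue and $t(y')$ red.

Apply Lemma 2 to a path in $\gamma(y)\cup yy'\cup\gamma(y')$. The next routing joins the trapped component to another component with probability at least $1/(10h)$.

A merged component is trapped only if all its parts were. So each routing multiplies the expected number of trapped components by at most $1-1/(20h)$. Except with negligible probability, none remains at the end.

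If then $C_\beta(v)\subset X$, it contains every terminal of $K$. This forces $X^*=K$, and its children cover $K$. The claim follows.

*Step 2: branching.* Put $q=\log_2D$ and $\Lambda=4D^{2q+2}$, which is moderate. Define

$$X_v=\{v\}\cup\{z:\Pr[z\in C_\beta(v),\ |C_\beta(v)|<D]\ge1/\Lambda\}.$$

This fixed set has at most $D\Lambda+1$ elements. When $|C_\beta(v)|<D$, let $\phi_\beta(v)$ be the least vertex of $C_\beta(v)\setminus X_v$, if there is one. Then $\Pr[\phi_\beta(v)=z]\le1/\Lambda$ for all $v,z$. Also, $\phi_\beta$ is at most $D^2$-to-one, since a terminal has at most $D$ children.

Name the blocks of the battery $\beta_0$ and $\beta_{i,b}$, for $1\le i\le q$ and $b\in\{0,1\}$. For a word $w\in\{0,1\}^q$, put

$$z_w=\phi_{\beta_{q,w_q}}\circ\dots\circ\phi_{\beta_{1,w_1}}\circ\phi_{\beta_0}(u).$$

There are fewer than $2D$ applications, each at a vertex independent of the block applied. By (1), all components $C_\beta$ encountered lie in the component searched by $\Gamma(u)$. By Step 1, except with negligible probability, either one of them already gives the conclusion or every $z_w$ is defined.

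Suppose $w$ and $w'$ differ at position $i$. Condition on all blocks except $\beta_{i,w_i}$. This fixes $z_{w'}$ and the input to $\phi_{\beta_{i,w_i}}$. The equality $z_w=z_{w'}$ requires its output to lie in a fixed set of at most $D^{2q}$ vertices.

The probability that any two words give the same vertex is therefore at most $D^{2q+2}/\Lambda=1/4$. Otherwise the component contains $D$ distinct vertices $z_w$. ∎

*Lemma 4:* Let $T$ be a net. Let some vertices of $G$ be red and some blue, with each vertex of $T$ having at least one color. Let $P$ be a path of length $W^{O(k)}$ from a red vertex to a blue vertex.

From $P$ and $\sigma$ alone, one can compute a set of $W^{O(k^2)}$ vertices of $G^\sigma$, using moderately many queries and operations and $W^{O(k^2)}$ bits. With probability at least $\alpha$, this set contains a path from an ancestor of a red vertex to an ancestor of a blue vertex.

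*Proof:* Give each vertex the colors of its descendants. We treat one contraction, starting with a set $Y$ of moderate size that contains a path $P$ from a red vertex $x$ to a blue vertex. We compute a set of $W^{O(k)}|Y|$ vertices that contains such a path with probability at least $1/20$. Iterating $4k$ times proves the lemma.

For $v\in Y$ in a tiny component, take the corresponding isolated vertex. This settles the case where $P$ lies in such a component.

For every other $v\in Y$, find $\gamma(v)$ in the solo block by a search of depth at most $h$, skipping $v$ if the search fails. Collect $t(v)$ and the short solo strands meeting $\gamma(v)$. For each solo terminal $a$ so collected and each battery, also collect:

- the strand defining the entry of $a$;
- the set $\Gamma(a)$ and all short battery strands with an end in it.

Output all copies of all terminals among the collected vertices.

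By Lemma 3 and the definition of a net, $\Gamma(a)$ has a colored child with probability at least $1/2$, for every $a$ in the component of $P$. Assign $a$ a *type*, red or blue, such that $\Gamma(a)$ has a child of that color with probability at least $1/4$. The types do not depend on the hash functions of this contraction.

Assume that the solo block is good for $P$, and apply Lemma 2 with types as colors. There are two cases.

- The terminals $t(v)$, $v\in P$, have both types. Then some edge $vv'$ of $P$ has $t(v)$ and $t(v')$ of different types. Except with negligible probability, a collected solo strand has ends of both types.
- They all have one type, which by symmetry we take to be blue. If $x=t(x)$, then $x$ is a red terminal of blue type. Otherwise use $\gamma(x)$. Except with negligible probability, a collected solo strand has an end of blue type, and either contains $x$ or has an end of red type.

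The batteries are independent of each other and of the solo block. With probability at least $1/16$, the first connects the terminal of blue type to a blue child, and the second connects the terminal of red type, if needed, to a red child. By (1), the output then contains the required path. ∎

*Lemma 5:* Suppose the vertices of $G$ can be listed. One can deterministically find a reduction with $O_k(W)$ seeds, whose net is specified by $O(W)$ hash functions. This takes $2^{O(\sqrt W)}$ passes, with $2^{O(\sqrt W)}$ queries and operations per vertex, and $W^{O(k)}$ bits.

Moreover, there is an absolute constant $C$ with the following property. After any extension to at most $W^4$ admissible seeds, $|G^+|\le W^{C-k}|G|$, and a query to $G^+$ takes at most $Q=W^{k+C}$ queries to $G$.

*Proof:* All test sets can be listed, with repetitions, by trying all seeds and batteries. There are at most $2^{2W}$ entries. Each test set has at least $D/W^{O(1)}\ge W^k$ descendants.

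Let a hash function select each vertex with probability $W^{-k}$. By Bonferroni's inequality, it hits a given set of $W^k$ vertices with probability at least $1/3$. By Markov's inequality, it selects more than $12W^{-k}|G|$ vertices with probability at most $1/10$.

Hence some function respects this size bound and hits a fifth of the test sets not yet hit. Find it by trying all functions. After $O(W)$ repetitions, we have a net of size $O(W^{1-k}|G|)$.

Every vertex $v$ in a large component is within distance $D$ of $T$. Apply Lemma 4 with $v$ red and $T$ blue. At least an $\alpha/2$ fraction of all seeds are admissible and give $v$ a live ancestor. Greedy selection therefore serves every $v$ with $O(W/\alpha)$ seeds.

The bounds on $|G^+|$ and $Q$ follow from Section III-C. A neighbor query needs no liveness test, since ancestors of $T$ and neighbors of live vertices are live. ∎

We next fix the cost accounting. Write $a\lesssim b$ for $a\le O_k(M^{O(1/k)})\,b$. Moderate quantities and $2^{O(\sqrt W)}$ are $\lesssim1$.

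A **list** is a sequence with two end markers, accessed through one cursor that can move in both directions. Its **cost** is the sum, over adjacent positions, of the time of the slower move between them. Two-way movement lets us reread a list without copying its cursor.

Consider reductions $G_0,G_1,\dots$ as in Lemma 5, with $|G_0|=N\le M$. Every nonempty $G_i$ has $i\le J:=\log M/((k-C)\log W)$. Consequently

$$W^{J}\lesssim1,\qquad Q^{i+1}|G_i|\lesssim N. \tag{2}$$

Each reduction lengthens names by $O(k\log W)$ bits, so all names fit in $W$ bits. A query to $G_i$ takes time $\lesssim Q^i$. The vertices of $G_i$ form a list of cost $\lesssim N$, obtained by reporting each vertex at its base.

The territory in $G_j$ of a vertex or small component of $G_i$ has a **tour**: a closed walk in $G_j$ that marks each vertex of the territory exactly once. To construct it, start with the vertex, or with a depth-first walk of the component marking each vertex once. Then descend one level at a time. Replace each step by a walk between the two bases, and each mark by a closed walk marking the vertices owned.

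The vertices seen in listing neighbors or descendants form a connected set. After enlarging $C$, each replacement therefore has length at most $Q$. It can be computed with $W^{O(k)}$ queries and stored. Thus a tour is a list of cost $\lesssim Q^i$.

*Lemma 6:* Let $G_0$ be connected with $N$ vertices. Suppose a walk marking each vertex once is given as a list of cost $\lesssim N$, whose cursor uses $W^{O(k^2)}$ bits. Then a map with one cluster can be found deterministically in time $\lesssim N$, using $W^{O(k^2)}$ bits.

*Proof:* We define a recursive procedure. At level $j$ it receives:

- a graph $G_j$ and a set $R$ of its vertices, recognizable from their names;
- a routine finding a path of length $W^{O(k)}$ from any vertex to $R$, with $W^{O(k)}$ queries;
- a **guide**, which is a list of $\nu$ walks in $G_j$ that together mark each vertex of $R$ exactly once.

Join the first and last vertices of each walk by an edge. Let $p$ be the number of components of the resulting graph, which we call guide components. The procedure returns a map with at most

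$$p+50^{-j-1}\nu \tag{3}$$

clusters. The lemma is the case $j=0$ and $p=\nu=1$, with $R$ the whole vertex set.

Use Lemma 5 to obtain $G_{j+1}$, and use it repeatedly to obtain an initial map of $G_{j+1}$. Let $c$ always denote the number of clusters of the current map of $G_{j+1}$. Put $\eta=50^{-j-2}$.

Let $p'$ count the guide components that lie in large components of $G_j$. Each small component of $G_j$ meets $R$, and so contains a guide component. It therefore suffices to achieve $c\le p'+50\eta\nu$. We repeat the following round $W^2$ times.

*Step 1: cells.* Let $i\ge j+1$ be least with $|G_i|\le\eta(c+\nu)$. If $i=j+1$, then $c\le2\eta\nu$ and we stop. Otherwise minimality and (2) give

$$(c+\nu)Q^i\lesssim N. \tag{4}$$

The **cells** are the nonempty territories in $G_{j+1}$ of the vertices of $G_i$ and of the small components of $G_{j+1},\dots,G_{i-1}$. They partition $G_{j+1}$, and their number satisfies $c'\le c+\eta(c+\nu)$.

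The **color** of a vertex in a large component of $G_j$ is the cell of its owner. Cells and colors are computed in time $\lesssim Q^i$.

The **anchor** of a cell is the least vertex of $R$ with that color, if there is one. To test whether $v\in R$ is an anchor, follow its owners upward. Stop as soon as $v$ is not the least vertex of $R$ in the current territory.

At most $|G_{r-1}|$ vertices reach the test for an owner in $G_r$. At most $|G_r|$ reach the test for a small component of $G_r$. Each such test costs $\lesssim Q^r$. By (2), testing all of $R$ costs $\lesssim N$.

*Step 2: witnesses.* A **witness** for a cell $X$ is a pair $y\in X$, $y'\notin X$, together with a path of length $W^{O(k)}$ in $G_j$ between their bases.

If $X$ has no anchor, take its first vertex $y$ and follow the given path from the base of $y$ to $R$. The owner of the endpoint serves as $y'$.

Next scan the guide, skipping walks in small components. Call the marks of anchors and the ends of walks *checkpoints*. Suppose two consecutive checkpoints on a walk have different colors. For each of these two colors $X$, bisect the stretch between them to find an edge with exactly one end of color $X$. The owners of its ends form a witness for $X$.

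This produces at most $c'+2(c'+\nu)$ witnesses. A cell with no witness has an anchor, and its color propagates to all checkpoints in that anchor's guide component. Hence at most $p'$ cells have no witness.

*Step 3: links.* Let $T$ be the net used for $G_{j+1}$, and identify its vertices with their first copies. For each witness of a cell $X$, follow the paths in $G_{j+1}$ from $y$ and $y'$ to vertices $a,a'\in T$. If $a\notin X$ or $a'\in X$, one of these paths already joins $X$ to another cell.

Otherwise $a\in X$ and $a'\notin X$, and we have a path of length $W^{O(k)}$ between them in $G_j$. Apply Lemma 4 with $T\cap X$ red and $T\setminus X$ blue. At least an $\alpha/2$ fraction of the seeds are admissible and, when appended to $\Sigma$, supply an explicit path from $X$ to another cell. A seed is tested by computing the set in Lemma 4 and the cells of its descendants in $T$, in time $\lesssim Q^i$.

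Greedily append $O_k(W)$ seeds until every witness has such a path. Over all rounds, the number of seeds stays below $W^4$. Extend each path at both ends, along the tours of the two cells, to the starting points of those tours. Call the result a **link**.

*Step 4: recursion.* Call the procedure on the enlarged $G_{j+1}$, with $T$ as the marked set. The guide consists of the links and the tours of the cells, with marks kept only on $T$ in the tours. The old map is kept until the call returns, and is then replaced.

This guide has at most $4c'+2\nu\le5(c+\nu)$ walks. Every cell with a witness is linked to another cell, so there are at most $(c'+p')/2$ guide components. By (3) at level $j+1$,

$$c_{\rm new}\le\tfrac12(c+p')+6\eta(c+\nu).$$

Put $e=\max(c-p',0)$. Since $p'\le\nu$, we obtain $e_{\rm new}\le\frac34e+12\eta\nu$. After $W^2$ rounds, $e\le50\eta\nu$. This proves (3) by downward induction on $j$, since the procedure stops at once when $G_{j+1}$ is empty.

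*Cost.* The witnesses and the new guide are not stored. They are recomputed as their cursor moves, using one cursor in the old guide and a few counters.

Bisection crosses each step of the old guide $O(W)$ times. All other work in one sweep is $\lesssim N$, uniformly in $j$, by (2), (4) and the bound for anchors. The guide costs $g_j$ therefore satisfy

$$g_{j+1}\le W^3g_j+O_k(M^{O(1/k)})\,N .$$

Since $W^J\lesssim1$, every $g_j\lesssim N$. There are $W^{O(J+1)}\lesssim1$ calls in total, and each makes $2^{O(\sqrt W)}$ sweeps to select its seeds. The total time is thus $\lesssim N$.

Each active call stores one map, and each cursor adds $W^{O(k^2)}$ bits to the cursor below it. The recursion depth is at most $J+2\le W$, which gives the memory bound. ∎

*Theorem 1:* For every fixed $\varepsilon\in(0,1)$, there is a deterministic exploration algorithm for local graphs with the following guarantee. If the component of $s$ has $N$ vertices, where $N$ need not be known, the algorithm halts in time $O(N^2M^\varepsilon)$ and uses $O((\log M)^{c/\varepsilon^2})$ bits. Here $c$ is absolute, and the implied constants depend on $\varepsilon$.

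From its output, a walk through the component that marks each vertex exactly once can be generated in time $O(NM^\varepsilon)$, within the same memory.

*Proof:* Insert the edges of the component in increasing order, and call the vertex sets that occur as components *nodes*. Each node $X$ other than a singleton is created by an edge $e(X)$ joining two nodes. It is a whole component of the subgraph of edges $\le e(X)$. The least edge leaving a node is the one that creates its parent.

We prove the following by induction on $X$. Suppose Algorithm 1 holds a singleton in $X$, and all stored sets are disjoint from $X$. Then it eventually holds $X$, handles only subsets of $X$ in the meantime, and leaves no new entry on the stack.

Let $X=Y\cup Z$ be created by $e$, with the starting vertex in $Y$. The algorithm obtains $Y$, pushes $(Y,e)$, and then obtains $Z$. If $(Y,e)$ is still stored, it is on top, and the two sets are merged.

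Otherwise the entry was deleted when the sets above it had total size greater than $|Y|$. Those sets were disjoint subsets of $Z$, so $|Z|>|Y|$. The algorithm now pushes $(Z,e)$ and obtains $Y$ again. This entry cannot be deleted, because $|Y|<|Z|$, and the merge follows. This proves the claim, and hence termination with the whole component.

In this induction, a node is obtained twice only if it has less than half the size of its parent. Each node $X$ is therefore obtained at most $N/|X|$ times in total.

At a merge, traverse the tour of one set, move along it to $e$, and cross. Then move to the start of the other tour and traverse it. This gives the walk required by Lemma 6, so the merge costs $\lesssim|X|$. The cost of the new tour is bounded by (2), whatever the history, so overheads do not accumulate from one merge to the next.

To find the least edge leaving $X$, examine in order the edges incident to $X$ that follow $e(X)$. Each takes two sweeps of the tour: one to find it and one to test its ends. Let $a(X)$ count the internal edges examined. An edge is counted only for the node containing it when it is inserted, so $\sum_Xa(X)\le3N/2$. There are fewer than $2N$ nodes, and the total time is

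$$\lesssim\sum_X\frac N{|X|}\,|X|\,(1+a(X))=O(N^2).$$

After deletions, each stored set is at least as large as all the sets above it combined. The stack therefore has $O(\log N)$ entries, and the memory is $W^{O(k^2)}$ bits. Every query is made at $s$ or at a vertex returned earlier. Taking $k$ to be a sufficiently large multiple of $\lceil1/\varepsilon\rceil$ completes the proof. ∎

## V. Applications

### A. Safe global optimization

*Corollary 1:* Under the assumptions of Section II, let $N=|\Psi_\delta|$ and fix $\varepsilon\in(0,1)$. A deterministic algorithm returns a minimizer $\hat x$ of $f$ on $\Psi_\delta$ and evaluates only safe points. It uses $N$ evaluations of $f$, and $O(N^2M^\varepsilon)$ safety evaluations and operations. It stores two values of $f$ and $O((\log M)^{c/\varepsilon^2})$ bits.

If $f$ is $L_f$-Lipschitz, then

$$f(\hat x)\le f(x)+L_f\sqrt n\,\delta$$

for every $x$ joined to $x_0$ by a path in $B$ on which $\rho\ge(1+\sqrt n)\delta$.

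*Proof:* Replace each open point by a path of $2n$ copies, one for each mesh direction, and join the facing copies of neighboring open points. This is a local graph with $2nM\le2M\log_2M$ possible names. A query needs at most one safety evaluation, at a mesh neighbor of an open point, which is safe. Apply Theorem 1, and evaluate $f$ at the marks of the final walk.

For the inequality, consider the closed mesh cubes that meet the given path. Their mesh points in $B$ are within $\sqrt n\,\delta$ of the path, so they are open. Within one cube these points form a face, and are connected.

Two cubes sharing a point of the path also share a mesh point in $B$, obtained by rounding each coordinate toward $x_0$. Since the path is connected, all these mesh points lie in $\Psi_\delta$. One of them is within $\sqrt n\,\delta$ of $x$. ∎

On the unit box, $\log M=O(n\log(2/\delta))$. For fixed $\varepsilon$, the memory is therefore polynomial in the number of parameters and in $\log(2/\delta)$.

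### B. Undirected connectivity

*Corollary 2:* For every fixed $\varepsilon>0$, undirected $s$–$t$ connectivity can be decided deterministically in time $O((|V|+|E|)^{2+\varepsilon})$ and polylogarithmic space, given read-only random access to sorted adjacency lists.

*Proof:* The case of an isolated $s$ is trivial. Replace each other vertex by a path with one copy per incident edge. Binary search finds the copy at the other end of an edge. This gives a local graph with at most $2|E|$ vertices and $M\le|V|^2$. Apply Theorem 1 with $\varepsilon/3$, and check whether the walk meets a copy of $t$. ∎

## VI. Conclusions and Future Work

With exact evaluations and a known Lipschitz bound, safe optimization over the reachable mesh points needs neither an explicit record of them nor randomization. The time required is within a factor $M^\varepsilon$ of the quadratic bound for a random walk.

The construction is not practical as it stands, and no experiments were run. When memory is plentiful, breadth-first search needs only $O(nN)$ evaluations. We leave open whether deterministic exploration in polylogarithmic memory requires nearly quadratic time, and whether the randomized $\tilde O(|V|^2)$ bound of [6] can be matched deterministically on dense graphs.
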